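\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\DD}{\mathcal D}
\newcommand{\WW}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rk}{\operatorname{rank}_+}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

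\begin{document}
\title{\sffamily The cost of splitting a monotone operator into scalar operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many scalar operators a system of composite monotone inclusions must contain
in order to reproduce, with accuracy $\eps$, the resolvent of a maximally monotone operator
on $\RR^d$, $d\geq2$. For strongly monotone Lipschitzian operators the worst-case answer is
$\eps^{-d/2}$ up to logarithms. The lower bound allows arbitrary scalar monotone operators,
while the upper bound uses only sign constraints. Every subdifferential requires
$O(\eps^{-d/2-2})$ scalar operators, and every maximally monotone operator
$O(\eps^{-2d/3-1})$. For the projection onto the positive semidefinite $n\times n$ matrices
the answer is $\eps^{-\Theta(n)}$ as soon as $n\geq3$. Hence the logarithmic polyhedral
approximation of Ben-Tal and Nemirovski does not extend beyond $n=2$.
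\end{abstract}

\section{Introduction}
Let $\HH$ be a Euclidean space and let $A\colon\HH\to2^{\HH}$. We write
$\gra A=\{(x,u)\mid u\in Ax\}$, and $A^{-1}$ is obtained by exchanging $x$ and $u$.
Recall that $A$ is monotone when
\begin{equation}
(\forall (x,u)\in\gra A)(\forall (x',u')\in\gra A)\quad\scal{x-x'}{u-u'}\geq0,
\end{equation}
and maximally monotone when, in addition, $\Id+A$ is onto. In that case the resolvent
$J_A=(\Id+A)^{-1}$ and the reflected resolvent $R_A=2J_A-\Id$ are nonexpansive.

Splitting methods express an operator whose resolvent is hard to compute in terms of
operators whose resolvents are cheap. The oldest such expression is the sum $A+B$ \cite{LM}.
The composite form $A+L^*\circ B\circ L$ is treated in \cite{BC}, and parallel sums
$B\,\square\,D=(B^{-1}+D^{-1})^{-1}$ enter in \cite{CP}. Motivated by image restoration,
Becker and Combettes \cite{BeC} went on to terms of the form
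\begin{equation}\label{e:par}
(M^*\circ B\circ M)\,\square\,(N^*\circ D\circ N).
\end{equation}
D\~ung and V\~u \cite{DV}, building on \cite{C13}, gathered these constructions in one system
with a monotone coupling, and solved it by an algorithm which activates each operator
separately. An algorithm is therefore available once a problem has been written as such a system.
It remains to know which operators these systems can express, and how large they have to be.

The cheapest operators are those which act on the real line, and three classical facts suggest
three different answers for them. By Kolmogorov's theorem \cite{Kol}, a continuous function on
$[0,1]^d$ is a superposition of sums and of a bounded number of univariate functions.
By a theorem of Ben-Tal and Nemirovski \cite{BN}, a Euclidean ball is described within $\eps$ by
$O(\log(1/\eps))$ inequalities with auxiliary variables. Finally, interpolation of a Lipschitzian
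map on a grid takes $\eps^{-d}$ nodes. We shall see that none of them gives the right order
for the following problem.

\begin{problem}\label{prob}
Let $\HH=\RR^d$. A \emph{scalar system of size $s$} consists of an integer $m\geq0$, a monotone
affine operator $C$ on $\HH\times\RR^m$ and, for $k\in\{1,\ldots,s\}$, a linear functional
$L_k\colon\HH\times\RR^m\to\RR$ and a maximally monotone operator $B_k\colon\RR\to2^{\RR}$.
It generates the monotone operator $T\colon\HH\to2^{\HH}$ given by
\begin{equation}\label{e:sys}
u\in Tx\quad\Leftrightarrow\quad(\exists\,y\in\RR^m)\quad
(u,0)\in C(x,y)+\sum_{k=1}^sL_k^*\big(B_k(L_k(x,y))\big).
\end{equation}
Given a maximally monotone $A\colon\HH\to2^{\HH}$ and $\eps>0$, estimate the least size
$s(A,\eps)$ of a scalar system such that, whenever $\|z\|\leq1$, the point $J_Tz$ exists and
$\|J_Tz-J_Az\|\leq\eps$.
\end{problem}

This problem is related to earlier work as follows.
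\begin{enumerate}
\item The operators \eqref{e:sys} are stable under sums and direct products, for which sizes add,
and under $T\mapsto L^*\circ T\circ L$ and inversion, which keep the size. For inversion, treat $x$ as an
auxiliary variable and use the monotone operator $(u,x,y)\mapsto(x,C(x,y)-(u,0))$.
Thus \eqref{e:sys} covers \eqref{e:par} and the system of \cite{DV} when the set-valued operators act
coordinatewise and the coupling is affine. The size is the number of scalar resolvents
evaluated in one iteration.
\item Inclusions of the type \eqref{e:sys} define the monotone operator equilibrium networks of \cite{WK}.
Approximation of maximally monotone operators by networks is studied in \cite{PRTW,FKY}, and density
theorems for networks that are nonexpansive by construction were recently obtained in
\cite{Gou,MFS}. Problem \ref{prob} asks for the optimal number of scalar nonlinearities.
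\item A linear program with $s$ inequalities yields a scalar system of size $s$, so $s(A,\eps)$ is a
relative of extension complexity \cite{Yan}. Kwan, Sauermann and Zhao \cite{KSZ}, developing an
idea of Shitov \cite{Shi}, proved that the convex hull of $M$ random points on a sphere of fixed dimension
has extension complexity of order $\sqrt M$. Their construction relies on the curvature of the sphere.
\item For the cone of positive semidefinite $n\times n$ matrices, lower bounds on linear
programming approximations which grow with $n$ follow from \cite{BFPS,Faw21}. Fawzi \cite{Faw19} showed
that there is no exact second-order cone representation when $n=3$. We are concerned with fixed $n$ and
$\eps\to0$, and with arbitrary scalar operators.
\end{enumerate}

Section \ref{s:main} contains the worst-case bounds and the bounds for the semidefinite cone.
Their consequences for convex minimization are drawn in Section \ref{s:appl}.

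\medskip\noindent{\bf Notations.} (See \cite{BaC}.)
The set of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$.
For $f$ in this set, $f^*$ is the conjugate, $\partial f$ the subdifferential, and
$\prox_f=J_{\partial f}$. The normal cone operator of a set $E$ is $N_E$, and $1_E$ equals $1$ on $E$
and $0$ elsewhere. Absolute values of vectors are taken coordinatewise.
If $Z$ is finite and $K\colon Z\times Z\to\RR_+$, then $\rk K$ is the least number of nonnegative
functions on $Z$ whose conical hull contains every column $K(\cdot,z')$. Equivalently, it is the
least $s$ such that $K(z,z')=\scal{a_z}{b_{z'}}$ with $a_z,b_{z'}\in\RR_+^s$.
The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ unless otherwise
stated, and $c$ denotes small positive constants of the same kind. Throughout, $0<\eps\leq1/2$.

\section{Constructions and lower bounds}\label{s:main}
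Our first result concerns the worst case in Problem \ref{prob}.

\begin{theorem}\label{t:1}
Let $d\geq2$ and let $A$ be a maximally monotone operator on $\HH=\RR^d$.
\begin{enumerate}
\item\label{t:i} If $A$ is $\alpha$-strongly monotone and $\beta$-Lipschitzian, then
$s(A,\eps)\lesssim\eps^{-d/2}\log^2(1/\eps)$, with a constant depending on $d$, $\alpha$ and $\beta$.
\item\label{t:ii} If $A=\partial f$ with $f\in\Gamma_0(\HH)$, then $s(A,\eps)\lesssim\eps^{-d/2-2}$.
\item\label{t:iii} In all cases, $s(A,\eps)\lesssim\eps^{-2d/3-1}$.
\item\label{t:iv} For every sufficiently small $\eps$ there is a smooth function $f$ with
$\frac12\Id\preceq\nabla^2f\preceq2\Id$ and
$s(\nabla f,\eps)\gtrsim\eps^{-d/2}/\log^2(1/\eps)$.
\end{enumerate}
In \ref{t:i}--\ref{t:iii} one can take $B_k=N_{\RR_+}$ for every $k$, with $T$ maximally monotone.
\end{theorem}

\begin{proof}
For the upper bounds it suffices to reach an error $O(\eps)$. Translating $\gra A$ by
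$(-J_A0,J_A0)$ changes $J_A$ by a constant, and scalar systems are stable under such
translations. We may therefore assume that $R_A0=0$. Set $Z=\eps\mathbb Z^d\cap[-2,2]^d$ and,
for a nonexpansive $R\colon\HH\to\HH$,
\begin{equation}
(\forall(z,z')\in Z\times Z)\quad S_R(z,z')=\|z-z'\|^2-\|Rz-Rz'\|^2.
\end{equation}
The first two steps are common to \ref{t:i}--\ref{t:iii}.

\medskip\noindent\emph{Step 1: there is a system of size $s=\rk S_R$, with $B_k=N_{\RR_+}$, such that $T$ is
maximally monotone and $\|R_Tz-Rz\|\lesssim\eps$ for $\|z\|\leq1$.}

Write $S_R(z,z')=8\scal{a_z}{b_{z'}}$ with $a_z,b_z\in\RR^s_+$, and put $e_z=a_z-b_z$.
Since $S_R(z,z)=0$, we have $|e_z|=a_z+b_z$. By the symmetry of $S_R$,
\[
\big\||e_z|-|e_{z'}|\big\|^2-\|e_z-e_{z'}\|^2=4\scal{a_z-a_{z'}}{b_z-b_{z'}}=-S_R(z,z').
\]
Hence $(z,|e_z|)\mapsto(Rz,e_z)$ preserves distances, and it extends to an affine isometry $U$ of
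$\HH\times\RR^s$. Let $\theta\in\left]0,1\right[$. The operator
$C=\big(\frac12(\Id+\theta U)\big)^{-1}-\Id$ is affine and monotone, and $R_C=\theta U$.
Take $m=s$, $L_k(x,y)=y_k$ and $B_k=N_{\RR_+}$. Then $u\in Tx$ means that $C(x,y)=(u,y^*)$ for some
orthogonal $y,y^*\in\RR_+^s$. In terms of $e=y-y^*$, this reads
\begin{equation}\label{e:eq}
\theta U(x+u,|e|)=(x-u,e).
\end{equation}
For a given $z=x+u$, the second component of \eqref{e:eq} is a fixed point equation in $e$ for a
strict contraction. So $\Id+T$ is onto and $T$ is maximally monotone. If $z\in Z$, we compare
\eqref{e:eq} with $\theta U(z,|e_z|)=\theta(Rz,e_z)$. With $t=\|e-\theta e_z\|$, this gives
\[
\|R_Tz-\theta Rz\|^2+t^2\leq\theta^2\|e-e_z\|^2\leq\big(\theta t+(1-\theta)\|e_z\|\big)^2
\leq t^2+(1-\theta)\|e_z\|^2.
\]
For $\theta$ close to $1$ we obtain $\|R_Tz-Rz\|\leq\eps$ on $Z$. Both maps are nonexpansive, and the claim follows.

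\medskip\noindent\emph{Step 2: a bound on the nonnegative rank.}

Let $\mu\in\left]0,1\right]$, and let $\VV$ be a space of functions on $Z$ of dimension at most $2d+2$
which contains the constants. Let $K\colon Z\times Z\to\RR_+$ satisfy, for all $z,z_1,z_2,z'\in Z$,
\begin{equation}\label{e:K}
\begin{cases}
K(\cdot,z')\in\VV,\qquad K(z,z')\geq\mu\|z-z'\|^2,\\
|K(z_1,z')-K(z_2,z')|\leq4\|z_1-z_2\|\max\{\|z_1-z'\|,\|z_2-z'\|\}.
\end{cases}
\end{equation}
Fix powers of two $\delta\leq r_0$ with $\eps\leq r_0\leq1$. A \emph{cube} is a half-open dyadic cube
which meets $Z$, and a \emph{cell} is a cube of side $\delta$. All functions below are defined on $Z$.
For $\psi\in\VV$ and a cube $Q$ of side at least $\delta$, let $[\psi]_Q$ be equal to $\psi-\min_E\psi$ on
each cell $E\subset Q$, and to $0$ outside $Q$.

For each cell $E$, choose an Auerbach basis $(\chi_i)$ of the restriction of $\VV$ to $E$ with the
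maximum norm. Thus the $\chi_i$ and their coordinate functionals have norm one. Let $\DD$ be the convex
cone generated by all the functions $(1\pm\chi_i)1_E$. It has $O(\delta^{-d})$ generators, they are
nonnegative, and for every cell $E$,
\begin{equation}\label{e:D}
\psi\in\VV\quad\text{and}\quad t\geq(2d+2)\max\nolimits_E|\psi|\quad\Rightarrow\quad(t+\psi)1_E\in\DD.
\end{equation}
In particular, $\DD$ contains the nonnegative functions which are constant on cells.

In the rest of this step, distances are measured in the maximum norm. For $z'\in Z$, consider the
cubes of side $r_0$ together with the cubes of side $r>r_0$ at distance at least $r$ from $z'$. Let
$\WW(z')$ be the family of the maximal ones. It partitions $Z$, and its members have side at most $4$.
The parent of a member of side $r$ is at distance less than $2r$ from $z'$. Hence all points of this member lie
within $4r$ of $z'$, and there are $O(1)$ members of each side.

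Assume that to each cube $Q$ of side $r\in\left]r_0,4\right]$ are attached functions
$\psi_{Q,1},\ldots,\psi_{Q,p}\in\VV$ such that $[\psi_{Q,l}]_Q\lesssim\delta r$ and
\begin{equation}\label{e:types}
Q\in\WW(z')\quad\Rightarrow\quad
\big(K(\cdot,z')-\tfrac12\mu r^2\big)1_Q\in\conv\{[\psi_{Q,l}]_Q\}_{1\leq l\leq p}+\DD.
\end{equation}
We claim that
\begin{equation}\label{e:rank}
\rk K\lesssim\delta^{-d}+\Big(p+\Big(\frac{r_0}{\eps}\Big)^d\Big)
\Big(1+\frac{\delta}{\mu r_0}\Big)^2\log^2(1/\eps).
\end{equation}

To a cube $Q$ of side $r_0$ we attach the $O((r_0/\eps)^d)$ columns $K(\cdot,z')$ for which $Q\in\WW(z')$.
By \eqref{e:K}, they satisfy $[K(\cdot,z')]_Q\lesssim\delta r_0$, and \eqref{e:types} holds without the
term $\frac12\mu r^2$. After padding with zeros, every cube of side in $[r_0,4]$ has the same number
$p'\lesssim p+(r_0/\eps)^d$ of attached functions.

We now let distant cubes share their generators. Call two cubes of the same side $r$ \emph{similar} if they differ by a vector of
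$10r\mathbb Z^d$. There are $O(\log(1/\eps))$ similarity classes with $r\in[r_0,4]$. Let $\widetilde Q$ be the
union of the cubes similar to $Q$ and distinct from it. If $Q\in\WW(z')$ has side $r$, then $\widetilde Q$ is at distance at
least $5r$ from $z'$. Therefore
\begin{equation}\label{e:far}
\widetilde Q\ \text{meets only members of $\WW(z')$ of side greater than $r$.}
\end{equation}

Let $\kappa\in\left]0,1\right]$ and $J=\lceil12\kappa^{-1}\ln(2|Z|)\rceil$. On each similarity class there
are maps $h_1,\ldots,h_J$ with values in $\{1,\ldots,\lceil2/\kappa\rceil\}$ such that two distinct cubes
have the same value under at most $\kappa J$ of these maps. Indeed, if all values are chosen
independently and uniformly, Chernoff's inequality bounds the probability of failure for a given pair by
$e^{-\kappa J/6}\leq(2|Z|)^{-2}$. Let $\DD'$ be the convex cone generated by $\DD$ and by the nonnegative functions
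\begin{equation}\label{e:gen}
\sum_{Q\,:\,h_j(Q)=i}[\psi_{Q,l}]_Q,
\end{equation}
one for each similarity class and each triple $(j,i,l)$. Their number is $O(p'\kappa^{-2}\log^2(1/\eps))$.

Fix $l$ and a cube $Q$ of side $r$. Averaging \eqref{e:gen} over $j$, with $i=h_j(Q)$, gives
\[
[\psi_{Q,l}]_Q+\sum_{Q'}\omega_{Q'}[\psi_{Q',l}]_{Q'}\in\DD',\qquad0\leq\omega_{Q'}\leq\kappa,
\]
where $Q'$ runs over the other cubes similar to $Q$. By \eqref{e:D}, we can add an element of $\DD$
which turns each term of the last sum into a constant on $Q'$. Thus, for some $\Lambda$ depending only on $d$,
\begin{equation}\label{e:junk}
[\psi_{Q,l}]_Q+\Lambda\kappa\delta r\,1_{\widetilde Q}\in\DD'.
\end{equation}
Let $r_Q$ denote the side of $Q$. Summing \eqref{e:types} over $Q\in\WW(z')$ and using \eqref{e:junk}, we find
\[
K(\cdot,z')\in\DD'+\sum_{Q\in\WW(z'),\ r_Q>r_0}\tfrac12\mu r_Q^2\,1_Q
-\sum_{Q\in\WW(z')}\Lambda\kappa\delta r_Q\,1_{\widetilde Q}.
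\]
By \eqref{e:far}, the second sum vanishes on the members of side $r_0$, and it is $O(\kappa\delta r)$ on a
member of side $r>r_0$. For $\kappa=\min\{1,c\mu r_0/\delta\}$, the difference of the two sums is
nonnegative and constant on cells, so it lies in $\DD$. Hence $K(\cdot,z')\in\DD'$, which proves \eqref{e:rank}.

\medskip\noindent\ref{t:i}\&\ref{t:iii}:
Let $R$ be nonexpansive with $S_R(z,z')\geq\mu\|z-z'\|^2$. Then $K=S_R$ satisfies \eqref{e:K}, the space $\VV$
being spanned by $1$, $\|z\|^2-\|Rz\|^2$ and the coordinates of $z$ and $Rz$. Let $Q$ have side $r>r_0$.
The set $\{z'\mid Q\in\WW(z')\}$ has diameter $O(r)$. Take a $(c\mu r^2/\delta)$-net of it, and attach
to $Q$ the corresponding columns of $K$. Their number is
\[
p\lesssim\big(1+\delta/(\mu r_0)\big)^d,
\]
and the bound $[\psi_{Q,l}]_Q\lesssim\delta r$ follows from \eqref{e:K}. Given $z'$, let $z''$ be the
nearest point of the net. Up to a constant,
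\[
K(z,z')-K(z,z'')=-2\scal{z}{z'-z''}+2\scal{Rz}{Rz'-Rz''}.
\]
On a cell $E\subset Q$, the function $K(\cdot,z')-[K(\cdot,z'')]_Q$ therefore agrees with an element
of $\VV$ whose oscillation is at most $4\sqrt d\,\delta\|z'-z''\|\leq4\sqrt d\,c\mu r^2$. Its value at a
minimizer of $K(\cdot,z'')$ on $E$ is at least $\mu r^2$. For small $c$, \eqref{e:D} yields \eqref{e:types}, and so
\begin{equation}\label{e:rank2}
\rk S_R\lesssim\delta^{-d}+\Big(\Big(1+\frac{\delta}{\mu r_0}\Big)^d+\Big(\frac{r_0}{\eps}\Big)^d\Big)
\Big(1+\frac{\delta}{\mu r_0}\Big)^2\log^2(1/\eps).
\end{equation}

In case \ref{t:i}, take $R=R_A$. If $z=x+Ax$ and $z'=x'+Ax'$, then $S_R(z,z')=4\scal{x-x'}{Ax-Ax'}$, so
$\mu=4\alpha/(1+\beta)^2$ is admissible. Choose $\delta=r_0\asymp\eps^{1/2}$ and apply Step 1.

In case \ref{t:iii}, take $R=(1-\eps)R_A$, which is within $\eps$ of $R_A$ on the unit ball, and $\mu=\eps$.
Choose $r_0\asymp\eps^{(d+2)/(3d+2)}$ and $\delta=r_0^2$. The right-hand side of \eqref{e:rank2} is
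$O(\eps^{-2d(d+2)/(3d+2)}\log^2(1/\eps))$, and $2d(d+2)/(3d+2)<2d/3+8/9$. Step 1 gives the conclusion.

\medskip\noindent\ref{t:ii}:
Take again $R=(1-\eps)R_A$. The map $\frac12(\Id+R)=(1-\eps)\prox_f+\eps\,\frac12\Id$ is a convex
combination of proximity operators. By a theorem of Moreau \cite{Mor}, it equals $\prox_g$ for some
$g\in\Gamma_0(\HH)$. Put $x_z=\prox_gz$, $u_z=z-x_z\in\partial g(x_z)$, and
\begin{equation}\label{e:breg}
K(z,z')=g(x_z)+g^*(u_{z'})-\scal{x_z}{u_{z'}}\geq0.
\end{equation}
Then $S_R(z,z')=4\scal{x_z-x_{z'}}{u_z-u_{z'}}=4K(z,z')+4K(z',z)$, whence $\rk S_R\leq2\rk K$.
The maps $z\mapsto x_z$ and $z\mapsto u_z$ are nonexpansive, and
$4\scal{x_z-x_{z'}}{u_z-u_{z'}}\geq\eps\|z-z'\|^2$ for all $z,z'\in\HH$. So $g$ and $g^*$ are
$(\eps/4)$-strongly convex, and
\[
K(z,z')\geq\tfrac{\eps}{8}\max\{\|x_z-x_{z'}\|^2,\|u_z-u_{z'}\|^2\}\geq\tfrac{\eps}{32}\|z-z'\|^2.
\]
Moreover, $K(z_1,z')-K(z_2,z')\leq\scal{x_{z_1}-x_{z_2}}{u_{z_1}-u_{z'}}$. Thus \eqref{e:K} holds with
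$\mu=\eps/32$, the space $\VV$ being spanned by $1$, $g(x_z)$ and the coordinates of $x_z$.

Let $Q$ have side $r>r_0$, fix $z_0\in Q\cap Z$, and set $\rho=4\sqrt d\,r$. For $(w,t)\in\RR^d\times\RR$, define
\[
\psi_{w,t}(z)=K(z,z_0)-\rho\scal{x_z-x_{z_0}}{w}+\rho^2t,\qquad
\omega(w)=-\rho^{-2}\min_{Q}\psi_{w,0}.
\]
The function $\omega$ is convex and $1$-Lipschitzian, $0\leq\omega(w)\leq\|w\|$, and $\psi_{w,t}\geq0$ on $Q$
exactly when $t\geq\omega(w)$. Consider the convex body
$G=\{(w,t)\mid\|w\|\leq2,\ \omega(w)\leq t\leq4\}$, and put $\tau=\mu/(64d)$. The theorem of Bronshtein
and Ivanov \cite{BI} states that a convex body of diameter $O(1)$ in $\RR^{d+1}$ contains a polytope with
$O(\tau^{-d/2})$ vertices at Hausdorff distance at most $\tau$. Let $P$ be such a polytope for $G$, and attach
to $Q$ the functions $\psi_{w,t}$ given by its vertices. They are nonnegative on $Q$, so
$\psi_{w,t}1_Q\in[\psi_{w,t}]_Q+\DD$. Also, $[\psi_{w,t}]_Q\lesssim\delta r$.

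Suppose that $Q\in\WW(z')$, and put $w=(u_{z'}-u_{z_0})/\rho$, so that $\|w\|\leq1$. The function
$K(\cdot,z')-\mu r^2$ is nonnegative on $Q$, hence it equals $\psi_{w,t}$ for some $t\geq\omega(w)$.
The ball of radius $\tau$ centered at $(w,\omega(w)+2\tau)$ lies in $G$, so its center lies in $P$.
Since $2\tau\rho^2=\frac12\mu r^2$,
\[
K(\cdot,z')-\tfrac12\mu r^2=\psi_{w,\omega(w)+2\tau}+\rho^2(t-\omega(w)).
\]
This proves \eqref{e:types} with $p\lesssim\eps^{-d/2}$. For $r_0\asymp\eps^{1/2}$ and
$\delta\asymp\eps^{1/d}r_0$, \eqref{e:rank} becomes
\begin{equation}\label{e:rank3}
\rk K\lesssim\eps^{-d/2-1}+\eps^{-d/2-2+2/d}\log^2(1/\eps)\lesssim\eps^{-d/2-2},
\end{equation}
and Step 1 applies.

\medskip\noindent\ref{t:iv}:
A solution of \eqref{e:sys} comes with numbers $a_k=L_k(x,y)$ and $v_k\in B_ka_k$ such that
$(u,0)=C(x,y)+\sum_kL_k^*v_k$. Let $\Phi$ be the square root of the symmetric part of the linear part of $C$.
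The difference of any two tuples $(x,u,y,a,v)$ which satisfy these affine equations obeys
\begin{equation}\label{e:energy}
\scal{\Delta x}{\Delta u}=\|\Phi(\Delta x,\Delta y)\|^2+\sum_{k=1}^s\Delta a_k\,\Delta v_k.
\end{equation}
If both tuples also satisfy $v_k\in B_ka_k$, then every term on the right is nonnegative.

Let $\chi$ be a smooth function supported in the open ball of radius $1/2$, with $\|\nabla^2\chi\|\leq1/3$ and
$\nabla\chi(0)\neq0$. Put $h=3\eps/\|\nabla\chi(0)\|$, and let $z_1,\ldots,z_M$ be the points of
$h\mathbb Z^d$ in the unit ball, so that $M\asymp\eps^{-d}$. For $\sigma\in\{-1,1\}^M$, the map
\[
J_\sigma\colon z\mapsto\frac12\Big(z+h\sum_{j=1}^M\sigma_j(\nabla\chi)\big((z-z_j)/h\big)\Big)
\]
has a symmetric Jacobian with spectrum in $[1/3,2/3]$. Hence $J_\sigma=J_{\nabla f_\sigma}$ for a smooth function
$f_\sigma$ with $\frac12\Id\preceq\nabla^2f_\sigma\preceq2\Id$. If $\sigma_j\neq\sigma'_j$, then
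$\|J_\sigma z_j-J_{\sigma'}z_j\|=3\eps$. Suppose that $s(\nabla f_\sigma,\eps)\leq s$ for all $\sigma$, where
we may assume $1\leq s\leq\eps^{-d}$. We shall encode $\sigma$ by a short word.

Fix $\sigma$ and an approximating system of size $s$. For each $j$, choose a solution with $x_j+u_j=z_j$, and set
$w_j=(x_j,u_j,a_j,v_j)\in\RR^{2d+2s}$. For fixed $k$, the points $(a_{j,k},v_{j,k})_{j\leq M}$ form a chain
for the coordinatewise order of $\RR^2$. Applying \eqref{e:energy} to the two ends of this chain shows that
the product of its width and its height is $O(1)$. Translate the chain so that $(a_{1,k},v_{1,k})=0$, and rescale it by
a suitable map $(a,v)\mapsto(\lambda a,v/\lambda)$ with $\lambda>0$. After this has been done for every $k$,
all coordinates of all $w_j$ are $O(1)$. The form $\scal xu-\scal av$ is nonnegative on the span of the
vectors $w_j-w_1$, and
\begin{equation}\label{e:sum}
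a_{j,k}v_{j,k}\geq0,\qquad\sum_{k=1}^sa_{j,k}v_{j,k}\lesssim1.
\end{equation}

Put $\tau=c\eps$ and $\rho=c\eps^2/s^2$. Partition $\RR$ into intervals by the points $0$ and
$\pm\rho(1+\tau)^i$, $i\geq0$, and call a product of two such intervals a \emph{box}. Each chain meets
$O(\tau^{-1}\log(1/\eps))$ boxes. The word consists of the following data, all coordinates being
rounded to $\rho\mathbb Z$.
\begin{itemize}
\item The vector $w_1$, and a basis of maximal volume extracted from the vectors $w_j-w_1$. By
Cramer's rule, each $w_j-w_1$ has coefficients in $[-1,1]$ in this basis.
\item For each $k$, the boxes met by the $k$th chain, and the least and the greatest point of the chain in each of them.
\end{itemize}
It has $O\big(s^2\log(1/\eps)+s\eps^{-1}\log^2(1/\eps)\big)$ bits.

Let $\sigma$ and $\sigma'$ have the same word, mark the data of $\sigma'$ by primes, and fix $j$.
By the first part of the word, $w_j'$ is within $O(s\rho)$, in the maximum norm, of the affine hull of
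$w_1,\ldots,w_M$. Since $u_j-u_j'=-(x_j-x_j')$, it follows that
\begin{equation}\label{e:cmp}
\|x_j-x_j'\|^2\leq-\sum_{k=1}^s(a_{j,k}-a'_{j,k})(v_{j,k}-v'_{j,k})+O(s^2\rho).
\end{equation}
Put $q=(a_{j,k},v_{j,k})$ and $q'=(a'_{j,k},v'_{j,k})$. If they lie in the same box, the $k$th product in
\eqref{e:cmp} has modulus at most $(\tau|a_{j,k}|+\rho)(\tau|v_{j,k}|+\rho)=\tau^2a_{j,k}v_{j,k}+O(\rho)$.
Otherwise both chains meet both boxes, and we may suppose that the box of $q$ comes first. Let $\bar q$ and $\bar q'$
be the greatest points of the two chains in that box. Then
$q\leq\bar q\leq\bar q'+(\rho,\rho)\leq q'+(\rho,\rho)$, so the $k$th product is at least $-O(\rho)$.
By \eqref{e:sum}, $\|x_j-x'_j\|^2\lesssim\tau^2+s^2\rho$. For small $c$ this gives $\|x_j-x_j'\|<\eps$,
and hence $\sigma_j=\sigma_j'$.

The $2^M$ words are thus distinct, and
$\eps^{-d}\lesssim s^2\log(1/\eps)+s\eps^{-1}\log^2(1/\eps)$. Since $d-1\geq d/2$, we obtain \ref{t:iv}.
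\end{proof}

The operators in Theorem \ref{t:1}\ref{t:iv} are found by counting. The next result gives a lower bound
for an operator in common use. Here $\HH$ is the space of symmetric $n\times n$ matrices with the Frobenius
scalar product, and $\mathbb S^n_+$ is the cone of positive semidefinite matrices. The resolvent of
$N_{\mathbb S^n_+}$ is the projection onto $\mathbb S^n_+$.

\begin{theorem}\label{t:2}
Let $n\geq3$ and $e_n=\max\{1/4,(n-3)/144\}$. Then, for sufficiently small $\eps$,
\begin{equation}
\frac{\eps^{-e_n}}{\log(1/\eps)}\lesssim s(N_{\mathbb S^n_+},\eps)\lesssim\eps^{-(n-1)},
\end{equation}
with constants depending only on $n$.
\end{theorem}

\begin{proof}
For the upper bound, let $P\supset\mathbb S^n_+$ be the cone of matrices $X$ such that $\scal{\xi}{X\xi}\geq0$
for all $\xi$ in an $\eps$-net of the unit sphere of $\RR^n$. Then $N_P$ is generated by a system of size
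$O(\eps^{-(n-1)})$. The Rayleigh quotient is stationary at eigenvectors, so each $X\in P$ with $\|X\|\leq1$ is
within $O(\eps^2)$ of $\mathbb S^n_+$. For $\|z\|\leq1$, the squared distance between the two projections of $z$ is at most
$\operatorname{dist}(z,\mathbb S^n_+)^2-\operatorname{dist}(z,P)^2\lesssim\eps^2$.
We turn to the lower bound.

\medskip\noindent\emph{Step 1: reduction to an inequality for product sets.}

Suppose that $\mu$ is a probability measure and $\nu$ is a measure of mass $O(1)$, both on pairs $(\xi,\zeta)$
of vectors in the unit ball of $\RR^n$. Suppose that $\scal\xi\zeta^2=\beta$ $\mu$-a.e., that
$\scal\xi\zeta=0$ $\nu$-a.e., and that for all Borel sets $X$ and $Y$,
\begin{equation}\label{e:corr}
\mu(X\times Y)\leq\nu(X\times Y)+\gamma\sqrt{|X|\,|Y|},
\end{equation}
where $|X|$ and $|Y|$ are computed with the marginals of $\mu$. We claim that, if $\eps\leq c\beta$, then every
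approximating system has size
\begin{equation}\label{e:low}
s\gtrsim1/(\gamma\log(1/\eps)).
\end{equation}

Round each vector of the unit ball, measurably, to an $\eps$-net with $M\lesssim\eps^{-n}$ points. For each $\xi$,
choose solutions of the system with $x+u=\pm\hat\xi\hat\xi^{\top}$, depending only on the rounded vector
$\hat\xi$, and mark them by superscripts $\pm$. Up to $O(\eps)$, we have $(x^+,u^+)=(\xi\xi^{\top},0)$ and
$(x^-,u^-)=(0,-\xi\xi^{\top})$. With $\phi^\pm=\Phi(x^\pm,y^\pm)$, identity \eqref{e:energy} gives
\[
\scal\xi\zeta^2+O(\eps)=\|\phi^+(\xi)-\phi^-(\zeta)\|^2+\sum_{k=1}^sq_k(\xi,\zeta),
\]
where $q_k(\xi,\zeta)=(a_k^+(\xi)-a_k^-(\zeta))(v_k^+(\xi)-v_k^-(\zeta))\geq0$. Using this at $(\xi,0)$, $(0,0)$ and
$(0,\zeta)$, we see that $\|\phi^+(\xi)-\phi^-(\zeta)\|^2\lesssim\eps$ for all $\xi$ and $\zeta$. Hence
\begin{equation}\label{e:q}
\sum_{k=1}^sq_k(\xi,\zeta)=\scal\xi\zeta^2+O(\eps).
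\end{equation}

Fix $k$ and $\theta>0$. Split $\{q_k>\theta\}$ according to the sign of $a_k^+(\xi)-a_k^-(\zeta)$, and let $H$
be one of the two parts. Since $\gra B_k$ is a chain, the sections $\{\zeta\mid(\xi,\zeta)\in H\}$ are nested.
Therefore $H=\{(\xi,\zeta)\mid j(\zeta)<i(\xi)\}$ for some maps $i,j$ with values in $\{0,\ldots,M\}$.
Sort the pairs in $H$ by the leading binary digit at which $i(\xi)$ and $j(\zeta)$ differ. This partitions $H$ into
$O(\log M)$ sets of the form $\bigcup_lX_l\times Y_l$, where $l$ runs over the common prefixes, the $X_l$ are disjoint and the $Y_l$
are disjoint. By \eqref{e:corr} and the Cauchy--Schwarz inequality,
\[
\mu\{q_k>\theta\}\leq\nu\{q_k>\theta\}+O(\gamma\log M).
\]
By \eqref{e:q}, $q_k\leq2\beta$ $\mu$-a.e. We integrate over $\theta\in[0,2\beta]$ and sum over $k$ to get
$\beta\leq O(\eps)+O(s\beta\gamma\log M)$, which is \eqref{e:low}.

\medskip\noindent\emph{Step 2: the exponent $1/4$.}

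Let $S^2$ be the unit sphere of $\RR^3\subset\RR^n$ with its uniform probability measure. For $t\in[0,1/2]$, let $\sigma_t$ be the
rotation invariant probability measure on $\{(\xi,\zeta)\in S^2\times S^2\mid\scal\xi\zeta=t\}$. By the
Funk--Hecke formula, $\int f(\xi)g(\zeta)\,d\sigma_t=\int(T_tf)\,g$, where $T_t$ multiplies the spherical harmonics of
degree $j$ by the Legendre polynomial $P_j(t)$. On $[0,1/2]$ one has $|P_j|\lesssim j^{-1/2}$ for $j\geq1$
\cite[Theorem 7.3.3]{Sze}. The identity $(1-t^2)P_j'=j(P_{j-1}-tP_j)$ then gives $|P_j'|\lesssim j^{1/2}$. Thus
\begin{equation}\label{e:spec}
\lambda:=\|T_t-T_0\|_{L^2\to L^2}\lesssim\sup_{j\geq1}\min\{j^{-1/2},tj^{1/2}\}\leq t^{1/2}.
\end{equation}
So \eqref{e:corr} holds with $\mu=\sigma_t$, $\nu=\sigma_0$ and $\gamma=\lambda$, and here $\beta=t^2$.
Taking for $t$ a large multiple of $\eps^{1/2}$, we get $s\gtrsim\eps^{-1/4}/\log(1/\eps)$.

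\medskip\noindent\emph{Step 3: the exponent $(n-3)/144$.}

We first record an entropy inequality. The operator $T_0$ maps $L^2(S^2)$ boundedly into the Sobolev space $H^{1/2}(S^2)$, which embeds
in $L^4(S^2)$. Hence $\int f(\xi)g(\zeta)\,d\sigma_0\lesssim\|f\|_2\|g\|_{4/3}$. Let $\rho$ be a bounded
probability density with respect to $\sigma_0$, with marginal densities $\rho_1$ and $\rho_2$. Let $I$, $I_1$ and $I_2$ be the
expectations of $\ln\rho$, $\ln\rho_1$ and $\ln\rho_2$ under $\rho\,\sigma_0$. Jensen's inequality gives $I\geq I_1$ and
\[
\tfrac12I_1+\tfrac34I_2-I\leq\ln\int\rho_1^{1/2}\rho_2^{3/4}\,d\sigma_0\leq O(1).
\]
After rearrangement,
\begin{equation}\label{e:ent}
I\leq3(I-I_1)+3(I-I_2)+O(1).
\end{equation}

Let $n\geq4$ and $b=\lfloor(n-1)/3\rfloor$. On pairs $(\xi,\zeta)\in(S^2)^b\times(S^2)^b$, put $\mu=\sigma_0^{\otimes b}$,
and let $\nu_l$ be obtained from $\mu$ by replacing its $l$th factor by $\sigma_t$. We shall prove that
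\begin{equation}\label{e:corr2}
\mu(X\times Y)\leq4\sum_{l=1}^b\nu_l(X\times Y)+O(\lambda^{b/12})\sqrt{|X|\,|Y|}.
\end{equation}
Assume that $\alpha=\mu(X\times Y)>0$, and let $\pi$ be $\mu$ conditioned on $X\times Y$. Set
\[
F_l=\mu(\xi\in X\mid\xi_1,\ldots,\xi_l,\zeta),\qquad G_l=\mu(\zeta\in Y\mid\zeta_l,\ldots,\zeta_b,\xi).
\]
Then $F_b=G_1=1$ $\pi$-a.e. Moreover, $\EE_\pi(1/F_l)\leq|Y|/\alpha$ for $0\leq l\leq b$, and
$\EE_\pi(1/G_l)\leq|X|/\alpha$ for $1\leq l\leq b+1$. By telescoping and Jensen's inequality, there is an index $l$ such that
\begin{equation}\label{e:tel}
\EE_\pi\Big(\ln\frac{F_l}{F_{l-1}}+\ln\frac{G_l}{G_{l+1}}\Big)\leq\frac1b\ln\frac{|X|\,|Y|}{\alpha^2}.
\end{equation}

Condition on $D=(\xi_1,\ldots,\xi_{l-1},\zeta_{l+1},\ldots,\zeta_b)$. Then $F_l=f(\xi_l)$ and $G_l=g(\zeta_l)$ for
functions $f,g\colon S^2\to[0,1]$ which depend on $D$. Furthermore, $F_{l-1}=(T_0f)(\zeta_l)$ and $G_{l+1}=(T_0g)(\xi_l)$.
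Given $D$, $\xi_l$ and $\zeta_l$, the events $\xi\in X$ and $\zeta\in Y$ are independent, under $\mu$ as well as under $\nu_l$.
With $\alpha_D=\int fg\,d\sigma_0$, it follows that
\[
\alpha=\EE_\mu\,\alpha_D\qquad\text{and}\qquad\nu_l(X\times Y)=\EE_\mu\int fg\,d\sigma_t.
\]
Under $\pi$, the law of $(\xi_l,\zeta_l)$ given $D$ has density $\rho=fg/\alpha_D$ with respect to $\sigma_0$. For this density,
$\rho/\rho_2=F_l/F_{l-1}$ and $\rho/\rho_1=G_l/G_{l+1}$. By \eqref{e:ent} and \eqref{e:tel},
\[
\EE_\pi\ln\rho\leq\frac3b\ln\frac{|X|\,|Y|}{\alpha^2}+O(1).
\]
The negative part of $\ln\rho$ has $\pi$-expectation at most $1$. By Markov's inequality, $\pi\{\rho\leq\Lambda\}\geq1/2$
for some $\Lambda\lesssim(\sqrt{|X|\,|Y|}/\alpha)^{12/b}$.

We now use the identity
\[
\min\{w,1/w\}=\int_{\RR}w^{i\omega}\,d\vartheta(\omega)\qquad(w>0),
\]
where $\vartheta$ is the standard Cauchy distribution. Both sides are taken to be $0$ at $w=0$. For $w=\rho/\Lambda$, the
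integrand is a function of $\xi_l$ times a function of $\zeta_l$, each of modulus at most one. Hence \eqref{e:spec} gives,
whenever $\alpha_D>0$,
\[
\int\rho\,d\sigma_t\geq\int\min\{\rho,\Lambda^2/\rho\}\,d\sigma_t
\geq\int\min\{\rho,\Lambda^2/\rho\}\,d\sigma_0-\Lambda\lambda
\geq\int_{\{\rho\leq\Lambda\}}\rho\,d\sigma_0-\Lambda\lambda.
\]
Multiplying by $\alpha_D$ and averaging over $D$, we obtain $\nu_l(X\times Y)\geq\alpha(1/2-\Lambda\lambda)$.
If $\Lambda\lambda\leq1/4$, then $\alpha\leq4\nu_l(X\times Y)$. Otherwise the bound on $\Lambda$ gives
$\alpha\lesssim\lambda^{b/12}\sqrt{|X|\,|Y|}$. This proves \eqref{e:corr2}.

Finally, send $\xi$ to $(\xi,1)/\sqrt{b+1}$ and $\zeta$ to $(\zeta,-t)/\sqrt{b+1}$, in the unit ball of
$\RR^{3b+1}\subset\RR^n$. The squared scalar product of the images is $\beta=t^2/(b+1)^2$ under $\mu$, and it is $0$ under
$\nu=4\sum_l\nu_l$. Take for $t$ a large multiple of $\eps^{1/2}$. Then Step 1 applies with
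$\gamma\lesssim\eps^{b/48}$, and $b/48\geq(n-3)/144$.
\end{proof}

\begin{remark}
We comment on the scope of the results and on the origin of the arguments.
\begin{enumerate}
\item Theorem \ref{t:1} identifies the exponent for strongly monotone Lipschitzian operators, as soon as
$\alpha\leq1/2$ and $\beta\geq2$. For subdifferentials it does so up to the additive constant $2$. For general maximally monotone
operators we have not closed the gap between $d/2$ and $2d/3+1$. The grid bound $O(\eps^{-d})$, which follows
from Step 1 alone, is better than \ref{t:ii} and \ref{t:iii} in the lowest dimensions.
In Theorem \ref{t:2}, only the order of growth of the exponent is determined.
\item No regularity is imposed on the operators $B_k$ in the lower bounds. Thus Kolmogorov's theorem has no
counterpart for monotone systems, even for gradients of smooth strongly convex functions on the plane.
\item The size counts nonlinear operations. The operator $C$ built in Step 1 is in general a dense matrix,
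and no saving in the number of coefficients is claimed.
\item Step 1 in the proof of Theorem \ref{t:1} is a monotone analogue of the construction of Yannakakis \cite{Yan}.
The idea that distant patches can share generators is due to \cite{Shi,KSZ}, and \ref{t:i} is close to their work.
Without curvature, the interference between patches exceeds the available margin. The averaging
in \eqref{e:gen}--\eqref{e:junk} reduces it at a price whose exponent does not depend on $d$, and this is what gives
\ref{t:ii} and \ref{t:iii}. The rounding of a basis of maximal volume in \ref{t:iv} follows Rothvo\ss\ \cite{Rot}.
\item Inequality \eqref{e:corr2} is modeled on Razborov's lemma \cite{Raz}, which was applied to linear programs in
\cite{BFPS}. The entropy argument is in the spirit of \cite{BP,BW}. The dependence on $\eps$ comes from
the smoothing estimate \eqref{e:spec}.
\end{enumerate}
\end{remark}

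\section{Applications to minimization problems}\label{s:appl}
The systems constructed above contain a nonsymmetric affine operator. When $A$ is a subdifferential, one would
rather approximate it by another minimization problem. A linear program is enough, at the same cost.

\begin{problem}\label{prob1}
Let $\HH=\RR^d$ with $d\geq2$, let $f\in\Gamma_0(\HH)$, and let $\eps>0$. Find the least integer $s=\ell(f,\eps)$ for which there is an
affine subspace $E$ of $\HH\times\RR\times\RR^s$ such that the value function
\begin{equation}\label{e:lp}
h\colon x\mapsto\inf\{t\mid(\exists\,a\in\RR^s_+)\ (x,t,a)\in E\}
\end{equation}
is proper and $\|\prox_hz-\prox_fz\|\leq\eps$ for $\|z\|\leq1$.
\end{problem}

\begin{corollary}\label{c:1}
In Problem \ref{prob1}, the following hold for sufficiently small $\eps$.
\begin{enumerate}
\item\label{c:i} $\ell(f,\eps)\lesssim\eps^{-d/2-2}$ for every $f\in\Gamma_0(\HH)$.
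\item\label{c:ii} $\ell(f,\eps)\gtrsim\eps^{-d/2}/\log^2(1/\eps)$ for some smooth $f$ with
$\frac12\Id\preceq\nabla^2f\preceq2\Id$.
\item\label{c:iii} If $f$ is the indicator function of $\mathbb S^n_+$ and $n\geq3$, then
$\ell(f,\eps)\gtrsim\eps^{-e_n}/\log(1/\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:i}: The functions \eqref{e:lp} are stable under translation and under addition of linear functions, so we
may assume that $\prox_f0=0$. Let $g$, $x_z$, $u_z$ and $K$ be as in \eqref{e:breg}. By \eqref{e:rank3},
$K(z,z')=\scal{a_z}{b_{z'}}$ with $a_z,b_z\in\RR^s_+$ and $s\lesssim\eps^{-d/2-2}$. Define $E$ by the equations
\[
(\forall z'\in Z)\quad t+g^*(u_{z'})-\scal{x}{u_{z'}}=\scal{a}{b_{z'}}.
\]
For every $z\in Z$ we then have $h\geq\scal{\cdot}{u_z}-g^*(u_z)$. Equality holds at $x_z$, because
$(x_z,g(x_z),a_z)\in E$. Hence $h$ is a proper polyhedral function and $u_z\in\partial h(x_z)$. In other words,
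$\prox_h=\prox_g$ on $Z$. By nonexpansiveness, $\prox_h$ is within $O(\eps)$ of $\prox_g$, and hence of $\prox_f$, on the unit ball.

\ref{c:ii}\&\ref{c:iii}: Write $E=\{w\mid Mw=e\}$. By linear programming duality, $u\in\partial h(x)$ if and only if
there exist $t$, $a$ and a multiplier $v$ such that
\[
(u,0,0)\in(0,1,0)+M^*v+\{0\}\times\{0\}\times N_{\RR^s_+}a\qquad\text{and}\qquad0=e-M(x,t,a).
\]
This is a scalar system of size $s$ whose affine operator has a skew linear part. Hence
$\ell(f,\eps)\geq s(\partial f,\eps)$, and Theorems \ref{t:1}\ref{t:iv} and \ref{t:2} apply.
\end{proof}

\begin{remark}
Corollary \ref{c:1} can be compared with classical polyhedral approximation.
\begin{enumerate}
\item The maximum of the affine functions $\scal{\cdot}{u_z}-g^*(u_z)$, $z\in Z$, gives a linear program with
$O(\eps^{-d})$ inequalities. Auxiliary variables reduce this number to nearly its square root, with no
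assumption on the smoothness, the curvature or the domain of $f$.
\item Let $P$ be a linear image of a cone defined by equations and $s$ linear inequalities. Suppose that the
intersections of $P$ and $\mathbb S^n_+$ with the unit ball are at Hausdorff distance at most $\eta$. Then the projections
onto the two cones differ by $O(\eta^{1/2})$ on that ball. By \ref{c:iii}, $s\gtrsim\eta^{-e_n/2}/\log(1/\eta)$ for $n\geq3$ and small $\eta$.
The cone $\mathbb S^2_+$ is a Lorentz cone, and for it $O(\log(1/\eta))$ inequalities suffice \cite{BN}.
\end{enumerate}
\end{remark}

We close with an illustration from image recovery.

\begin{example}
The models of \cite{BeC,DV} penalize an image by
\[
(\alpha\|\cdot\|_{1,2}\circ\nabla)\,\square\,(\beta\|\cdot\|_{1,2}\circ\nabla^2),
\]
where $\square$ now stands for infimal convolution and $\|\cdot\|_{1,2}$ is a sum of Euclidean norms, one for each pixel.
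Approximate the Euclidean unit ball within Hausdorff distance $\eps^2$ as in \cite{BN}, and invert the normal
cone operator of the resulting polytope. This gives $s(\partial\|\cdot\|,\eps)\lesssim\log(1/\eps)$, so each of these norms can be
split into logarithmically many scalar operators.

Suppose now that each pixel carries a symmetric matrix which is required to be positive semidefinite, as in
diffusion tensor imaging. For $2\times2$ tensors the cost of this constraint is again logarithmic. For $3\times3$
tensors, Theorem \ref{t:2} shows that any formulation of the constraint by sums, parallel sums, linear
compositions and monotone affine couplings needs at least $c\,\eps^{-1/4}/\log(1/\eps)$ scalar operators,
however these operators are chosen.
\end{example}

\end{document}
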